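# SAMPLE SIZE BARRIERS ALONG THE SOLUTION PATH OF MULTICATEGORY SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lee and Cui (2006) showed how to compute the whole solution path of the multicategory support vector machine. We ask, under equal misclassification costs, how many observations are needed before the path contains an accurate classifier. Let the covariates be uniform on a sphere in $\mathbb R^p$, with a fixed number $k\ge3$ of classes separated by parallel hyperplanes. For suitably placed hyperplanes, the answer is of exact order $p^{2k-3}$. The lower bound holds simultaneously for all continuous rotation invariant kernels and all values of the regularization parameter. For these covariates and kernels, no power of $p$ suffices for all linear rules with four classes. The linear one-versus-one machine needs only order $p$ observations in both cases. We also prove two exponential lower bounds. One concerns three normal classes and arbitrary normalized continuous kernels, with the regularization parameter bounded below. The other concerns many classes in very high dimension, where the whole path of every power series kernel misclassifies nearly all new cases.

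*Key words and phrases:* Classification, Fisher consistency, masking, multicategory support vector machine, sample complexity, solution path.

## 1. Introduction

The support vector machine has several extensions to $k$ classes. Among them are the one-versus-one and one-versus-rest schemes, the machines of Weston and Watkins (1999) and Crammer and Singer (2001), and the multicategory support vector machine (MSVM) of Lee, Lin and Wahba (2004). The MSVM is Fisher consistent, whereas the Weston–Watkins and Crammer–Singer machines are not (Tewari and Bartlett (2007)). Building on Hastie, Rosset, Tibshirani and Zhu (2004), Lee and Cui (2006) characterized its solution for every value of the regularization parameter $\lambda$. In their example, a flexible kernel and a well chosen point of the path brought the error down to about the Bayes rate. This raises the question of how large a sample must be for the path to contain such a point.

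Some weaknesses of the MSVM are known. Doğan, Glasmachers and Igel (2016) found that it can fail in low dimensional feature spaces, while remaining competitive with Gaussian kernels. Long and Servedio (2013) proved that a Fisher consistent loss can fail on separable data when the scores are linear. Pouliot (2018) gave a finite dimensional case in which one-versus-rest is more accurate than the MSVM. A classical relative of these phenomena is masking in indicator regression, where $k$ aligned classes may call for polynomials of degree $k-1$ (Hastie, Tibshirani and Friedman (2009, Section 4.2)). These findings leave open whether a good kernel and good tuning remove the differences among the machines, as the experiments of Rifkin and Klautau (2004) suggest.

This paper shows that they need not, even when an oracle selects the kernel from all continuous rotation invariant kernels and then selects the best point of its path. Misclassification costs are equal throughout. For covariates uniform on a sphere in $\mathbb R^p$ and $k$ classes separated by parallel hyperplanes, the MSVM needs a sample of order $p^{2k-3}$ in the worst case, and this order suffices (Theorem 1). For the same problem, order $p^2$ suffices for one-versus-rest, and order $p$ for the other three machines. With four classes forming sectors, the required exponent can be made arbitrarily large (Theorem 2).

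The error guaranteed in these two theorems is a small constant, and the kernels are invariant. Two further results address these features separately. For three normal classes with a common spherical covariance, Theorem 3 gives an exponential lower bound for every normalized continuous kernel, on the part of the path where $n\lambda$ exceeds a multiple of the reciprocal target accuracy. Theorem 4 gives linearly separable classes of comparable sizes, in a dimension exponential in $k$, for which every power series kernel has error near one along its whole path at sample sizes exponential in $k$.

Ghorbani, Mei, Misiakiewicz and Montanari (2021) showed that invariant kernels fit only low degree polynomials from polynomially many observations, with the high degree part of the kernel acting as a ridge. We borrow their decomposition. Their barrier does not by itself limit classification here, because our Bayes rules have degree one. Results identifying the SVM with an interpolant (Kaushik, McRae, Davenport and Muthukumar (2023)) concern only the end of the path. The lower bounds of Daniely, Linial and Shalev-Shwartz (2014) allow general kernels but use adversarial label noise. Our models are noiseless or normal.

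Section 2 draws two consequences from the optimality conditions. Section 3 determines the sample size for invariant kernels. Section 4 treats general kernels, and Section 5 gives the example with many classes. Section 6 discusses the scope of the results.

## 2. Multicategory SVM and Consequences of Optimality

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, with $Y\in\{1,\ldots,k\}$. Superscripts on vectors index classes, and $|\cdot|$ is the Euclidean norm. We write $E_n$ for a sample average, $\|f\|_n^2=E_n|f|^2$, and $\|f\|_2^2=E|f(X)|^2$. Also, $z_+=\max(z,0)$ and $z_-=(-z)_+$.

The MSVM fits functions $f^j$ with sum zero under the loss $\sum_{j\ne y}(f^j+1/(k-1))_+$. We work with the scores $g^j=((k-1)f^j+1)/k$. After $\lambda$ is multiplied by $k/(k-1)$, the problem is to minimize

$$E_n\,\ell(g(x),y)+\frac\lambda2\|h\|_K^2,\qquad \ell(g,y)=\sum_{j\ne y}g^j_+, \tag{2.1}$$

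over $g=b+h$ with $\sum_jg^j=1$. Here $b\in\mathbb R^k$, each $h^j$ lies in the reproducing kernel Hilbert space of $K$, and $\|h\|_K^2=\sum_j\|h^j\|_K^2$. A *solution* is any minimizer, so intercepts need not be unique. The class with the largest score is predicted. Our lower bounds hold even if ties are resolved in favor of the true class.

The Karush–Kuhn–Tucker conditions (Lee and Cui (2006, Section 2)) provide multipliers $\alpha_i^j\in[0,1]$ with $\alpha_i^{y_i}=0$. For $j\ne y_i$, we have $\alpha_i^j=1$ if $g^j(x_i)>0$, and $\alpha_i^j=0$ if $g^j(x_i)<0$. With $\bar\alpha_i=k^{-1}\sum_j\alpha_i^j$ and $\beta_i^j=\bar\alpha_i-\alpha_i^j$,

$$\sum_i\beta_i=0,\qquad h=\frac1{n\lambda}\sum_i\beta_iK(x_i,\cdot). \tag{2.2}$$

Note that $\bar\alpha_i\le1-1/k$ and $|\beta_i|\le\sqrt k$.

For $\sigma\in[1,\infty]$, put $\omega(z)=\min(\sigma z_+,z_+^2)$, read as $z_+^2$ when $\sigma=\infty$. This function is nondecreasing, and for $c>0$,

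$$\omega(cz)\le\max(c,c^2)\,\omega(z),\qquad \omega(z+z')\le\omega(2z)+\omega(2z').$$

For a nonnegative random variable $W$, we also have $\omega(EW)\le2E\omega(W)$. Indeed, the convex function equal to $z^2$ on $[0,\sigma]$ and to $2\sigma z-\sigma^2$ beyond lies between $\omega$ and $2\omega$.

**Lemma 1.** *Every solution satisfies*

$$\lambda\|h\|_K^2+E_n\ell(g,y)=E_n\bar\alpha\le\min(1,\|\beta\|_n). \tag{2.3}$$

*Moreover, let $s\ge0$, $\sigma=1+s$ and $v_i=g(x_i)-s\beta_i$. Then*

$$\sigma\beta_i^jv_i^j\le\begin{cases}-\omega(v_i^j)/k,&y_i\ne j,\\ \min(\sigma,\,2+|v_i|)\,(v_i^j)_+,&y_i=j.\end{cases} \tag{2.4}$$

**Proof.** Drop the index $i$. Since the scores sum to one, $\beta\cdot g=\bar\alpha-\ell(g,y)$. By (2.2), $E_n\beta\cdot g=\lambda\|h\|_K^2$. Together with $\bar\alpha=\beta^y$, this gives (2.3).

Suppose $y\ne j$ and $v^j>0$. Either $g^j>0$, in which case $\beta^j\le-1/k$, or $g^j\le0$, in which case $s\beta^j\le-v^j$. Both give (2.4). If $y\ne j$ and $v^j<0$, then either $g^j<0$ and $\beta^j=\bar\alpha$, or $g^j\ge0$ and $s\beta^j>0$. Hence $\beta^jv^j\le0$.

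Suppose $y=j$, and let $e_j$ be the $j$th coordinate vector. Then $\beta\cdot(g-e_j)=-\ell(g,y)\le0$, so $s|\beta|\le|e_j-v|\le1+|v|$. As $0\le\beta^j\le1$, we obtain $0\le\sigma\beta^j\le\min(\sigma,2+|v|)$. ∎

**Remark 1.** By (2.2), $E_n\beta^jg^j=\lambda\|h^j\|_K^2\ge0$. Thus (2.4) with $s=0$ limits the positive score that a class can receive away from its own observations. A narrow class can then be predicted only by a sharply peaked score. The parameter $s$ will account for the part of the fit that affects a training point but not a new point.

## 3. Accuracy of Solution Paths

In this section $X$ is uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$. Its first $r$ coordinates form the vector $T$, and $Y=y(T)$. We consider two models, each with a small parameter $\theta>0$ and an associated degree $D$.

1. *Ordered classes.* Here $r=1$ and $k\ge3$. The classes are the successive intervals with cut points $0,\theta,1,2,\ldots,k-3$. When $k=3$ the cut points are just $0$ and $\theta$. We set $D=2k-4$.
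2. *Sectors.* Here $r=2$ and $k=4$. The classes are the sectors bounded by the rays at angles $0,\theta,2\pi/3,4\pi/3$. The degree $D\ge1$ is arbitrary but fixed.

Both rules are linear. Intervals with cut points $t_l$ are obtained by maximizing $\sum_{l<j}(t-t_l)$ over $j$. The sectors are obtained by maximizing $w\cdot t$ over the vertices $w$ of a quadrilateral whose outer normals are the four rays.

In each model, $\nu$ denotes the narrow class between $0$ and $\theta$, and $A\subset\mathbb R^r$ is its region.

### 3.1. Polynomial Scores

We first identify the polynomials that sum to zero and incur no loss. For cut points $t_1<\cdots<t_q$, let

$$\Pi(t)=\prod_{l=1}^q(t-t_l)^2,\qquad F^j(t)=\Pi(t)\Big(\frac1{t-t_{j-1}}-\frac1{t-t_j}\Big),\quad j=1,\ldots,q+1, \tag{3.1}$$

where terms involving $t_0$ or $t_{q+1}$ are omitted. The $F^j$ sum to zero, and their largest degree is $2q-1$. Each $F^j$ is strictly negative outside the $j$th interval, except at the cut points.

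**Lemma 2.** *Let $P^0,P^1,\ldots$ be polynomials with sum zero. Suppose that $P^0\le0$ everywhere, and that $P^j\le0$ outside the $j$th region of a finite partition.*

*(a) If the regions are intervals with $q\ge1$ cut points and the degrees are at most $2q$, then $P^0=0$ and $P^j=\kappa F^j$ for a common $\kappa\ge0$.*

*(b) If the regions are planar sectors with angles less than $\pi$, then all the polynomials vanish.*

**Proof.** (a) Each polynomial is nonpositive on at least one side of $t_l$. Their sum is zero, so all vanish at $t_l$. For $j\notin\{l,l+1\}$, the point $t_l$ is a local maximum of $P^j$, so the derivative vanishes too. The derivatives of $P^l$ and $P^{l+1}$ at $t_l$ are therefore opposite. Partial fractions give

$$\frac{P^0}{\Pi}=c_0,\qquad \frac{P^j}{\Pi}=c_j+\frac{\kappa_{j-1}}{t-t_{j-1}}-\frac{\kappa_j}{t-t_j}.$$

Each polynomial is nonpositive on a half-line, so every $c_j\le0$. The $c_j$ sum to zero, and hence vanish. For $2\le j\le q$, nonpositivity near both $+\infty$ and $-\infty$ forces $\kappa_{j-1}=\kappa_j$. The sign of $P^1$ gives $\kappa\ge0$.

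(b) Inside sector $j$ we have $P^j\ge0$, because the other polynomials are nonpositive there. If $P^j\ne0$, it changes sign across a boundary ray. The linear form defining that ray then divides $P^j$ to an odd power, so $P^j$ also changes sign across the opposite ray. That ray lies outside the closed sector, a contradiction. Finally, $P^0=0$ by the sum constraint. ∎

Let $G\sim N(0,I_r)$. For a vector $P=(P^1,\ldots,P^k)$ of polynomials of degree at most $D$, put $R(P)=E\ell(P(G),y(G))$. We use $\|\cdot\|$ for the Euclidean norm of the coefficients.

**Lemma 3.** *The following hold in both models.*

*(a) If $\sum_jP^j=0$ and $R(P)=0$, then $P=0$.*

*(b) Given $\delta>0$, for all sufficiently small $\theta$, every $P$ with $\sum_jP^j=1$ satisfies $\theta^2\|P^\nu\|\le\delta(1+R(P))$.*

**Proof.** Part (a) follows from Lemma 2. For ordered classes, note that $F$ has degree $2k-3>D$.

If (b) fails, take counterexamples with $\theta\to0$ and divide each by its norm. This gives polynomials with

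$$\|P\|=1,\qquad\sum_jP^j=c>0,\qquad c+R(P)\le\theta^2\|P^\nu\|/\delta. \tag{3.2}$$

Pass to a convergent subsequence. The limit is nonzero, has sum zero, and has zero loss for the partition with $A$ collapsed. Lemma 2 applies to it, with coordinate $\nu$ in the role of $P^0$. For sectors this is already a contradiction.

For ordered classes there are $q=k-2$ limiting cut points, and $D=2q$. Hence $\|P^\nu\|\to0$, and the remaining coordinates tend to $\kappa F$ with $\kappa>0$. By (3.2), $R(P)=o(\theta^2)$.

The polynomials are uniformly Lipschitz near zero. If the positive part of such a function has integral $o(\theta^2)$ over an interval of length $\theta$, then the function is at most $o(\theta)$ there. Apply this on $[-\theta,0]$ for $j=\nu$, and on $[0,\theta]$ for $j\ne\nu$. We get $P^j(0)\le o(\theta)$ for all $j$, and $P^{\nu+1}(\theta)\le o(\theta)$. The derivative of the limit of $P^{\nu+1}$ at zero is some $\kappa'>0$, so $P^{\nu+1}(0)\le-\kappa'\theta+o(\theta)$. Thus $c=\sum_jP^j(0)$ is eventually negative, contrary to (3.2). ∎

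Part (b) says that a score of moderate loss cannot be peaked on the scale of the narrow class. We need a consequence for random polynomials.

**Lemma 4.** *For all sufficiently small $\theta$, the following holds for every $\sigma\in[1,\infty]$. There is no random polynomial vector $P$ of degree at most $D$, independent of $G$, with $\sum_jP^j=1$ and $E\|P\|^2<\infty$, such that*

$$P^\nu(G)\ge1/k\quad\text{almost surely on }\{G\in A\}, \tag{3.3}$$

$$E\,\omega\big(\ell(P(G),y(G))\big)\le22k, \tag{3.4}$$

$$E[\omega(P^\nu(G));G\notin A]\le4k^2E[\omega(P^\nu(G));G\in A]. \tag{3.5}$$

**Proof.** Constants $C$ in this proof depend only on $k$ and $D$. Let $J=64k^2$ and assume $(J+1)\theta\le1$. Let $S_i$ be translation by $i\theta$ in the first model and rotation by $i\theta$ in the second. The sets $S_iA$, $|i|\le J$, are disjoint up to boundaries. For $t\in A$, the normal density at $S_it$ is at least half that at $t$. For $t\in A$ and $1\le i\le J$, Taylor's formula gives

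$$P^\nu(t)\le\max\{P^\nu(S_it),P^\nu(S_{-i}t)\}+C\theta^2\|P^\nu\|(1+|t|)^D.$$

Apply $\omega$, integrate over $A$, take expectations, and average over $i$. The conditional moments of $|G|$ given $G\in A$ are bounded uniformly in $\theta$. With $W=E[\omega(P^\nu(G));G\in A]$, we obtain

$$W\le\frac8JE[\omega(P^\nu(G));G\notin A]+C\Pr(G\in A)\,E\omega(\theta^2\|P^\nu\|).$$

By (3.5), the first term is at most $W/2$. By (3.3), $W\ge k^{-2}\Pr(G\in A)$. Lemma 3(b) with $\delta\le1$, followed by (3.4), now gives

$$k^{-2}\le CE\omega(\theta^2\|P^\nu\|)\le C\delta\,E\omega(1+R(P))\le C\delta(4+176k).$$

This is impossible when $\delta$ is small. ∎

From now on, $\theta$ is fixed so that Lemma 4 holds.

### 3.2. Kernel Matrices

Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$. Its dimension $N_l$ increases with $l$, and $N_l\sim p^l/l!$ for fixed $l$. Write its reproducing kernel in $L_2$ as $N_lQ_l$, so that $Q_l(x,x)=1$, and let $\mathbf Q_l=[Q_l(x_i,x_{i'})]$. By Schoenberg (1942), the continuous rotation invariant kernels on the sphere are exactly

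$$K=\sum_{l\ge0}a_lQ_l,\qquad a_l\ge0,\quad\sum_la_l<\infty. \tag{3.6}$$

They include the Gaussian, Matérn and polynomial kernels with all their parameter values.

Write $X=(T,\sqrt{p-|T|^2}\,Z)$, where $Z$ is a uniform unit vector independent of $T$. Let $\Phi_{d\mu}(Z)$ be orthonormal harmonics, with $d$ denoting the degree. Expanding monomials in the last $p-r$ variables into harmonics shows that a polynomial $f$ of degree at most $m$ has a unique representation

$$f(X)=\sum_{d\le m}\sum_\mu P_{d\mu}(T)\,(1-|T|^2/p)^{d/2}\,\Phi_{d\mu}(Z),\qquad\deg P_{d\mu}\le m-d. \tag{3.7}$$

For $m\ge1$, the terms with $d<m$ span a space $\mathcal U_m$ whose dimension is of order $p^{m-1}$. The sum $f_{\rm top}$ of the terms with $d=m$ lies in $\mathcal H_m$ and is orthogonal to $\mathcal U_m$. For $m=0$, let $\mathcal U_0$ be the constants and $f_{\rm top}=0$.

We use three published facts.

1. For $q\ge2$, polynomials of degree at most $m$ on a sphere satisfy $\|f\|_q\le C_{q,m}\|f\|_2$, with a constant independent of the dimension (Beckner (1992)).
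2. Let $V_1,\ldots,V_M$ be independent copies of a centered isotropic vector in $\mathbb R^N$, with $M\ge2N$ and $E|u\cdot V_1|^8\le B$ for all unit $u$. With probability at least $1-1/N$,
$$\Big\|\frac1M\sum_iV_iV_i^t-I\Big\|\le C_B\Big(\frac{\max_i|V_i|^2}M+\sqrt{\frac NM}\Big)$$
in operator norm (Tikhomirov (2018, Corollary 2)).
3. For each $\delta>0$ there is an integer $J$ with the following property. Suppose $J$ divides $M$, and an $M\times M$ matrix has norm one and entries bounded in modulus by $(\log M)^{-2}$. Then a uniformly chosen principal submatrix of order $M/J$ has norm at most $\delta$, with probability tending to one uniformly as $M\to\infty$ (Bourgain and Tzafriri (1991); see Tropp (2008, Proposition 4 and Theorem 5)).

Fix a countable family $\Psi$ of bounded Lipschitz functions on $\mathbb R^k\times\{1,\ldots,k\}$ that determines weak convergence.

**Lemma 5.** *There are events $\Omega_{p,n}$, whose probabilities tend to one as $p,n\to\infty$ with $n\le p^{D+1}$, with the following property. Consider any sequence of samples from these events such that $p,n\to\infty$, $p^m=O(n)$ and $n=o(p^{m+1})$, where $0\le m\le D$. Then:*

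*(a) $\sup_{l>m}\|\mathbf Q_l-I\|\to0$;*

*(b) $\|f\|_n\le O(1)\|f\|_2$ uniformly over $f\in\mathcal H_m$;*

*(c) uniformly over $f\in\mathcal U_m^k$ with $\|f\|_2\le1$, we have $\|f\|_n^2-\|f\|_2^2\to0$, and $E_n\psi(f,y)-E\psi(f(X),Y)\to0$ for each $\psi\in\Psi$.*

**Proof.** We establish countably many assertions, each holding with probability tending to one. Then $\Omega_{p,n}$ is the intersection of a number of them that grows sufficiently slowly.

Let $V$ be the vector of values of an orthonormal basis of $\mathcal H_l$, $l\ge1$, so that $|V|^2=N_l$. Facts 1 and 2 give

$$\Big\|\sum_{i\le M}V_iV_i^t\Big\|\le CM\qquad\text{for }M\ge2N_l. \tag{3.8}$$

Taking $l=m$ and $M=\max(n,2N_m)$ proves (b), which is trivial for $m=0$.

For $m\le1$, the first assertion of (c) follows from Chebyshev's inequality, since the dimension is bounded. For $m\ge2$ and $n\ge p^{m-1/2}$, apply Fact 2 to an orthonormal basis of $\mathcal U_m$ multiplied by an independent random sign. Fact 1 with large $q$ gives $\max_i|V_i|^2\le p^{m-3/4}$, so the covariance error is $O(p^{-1/4})$. For fixed $\delta$, the unit ball of $\mathcal U_m^k$ has a $\delta$-net of size $e^{o(n)}$. Hoeffding's inequality on the net, combined with the first assertion, proves the second.

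For (a), use Laplace's formula

$$Q_l(x,x')=E\big(\rho+\sqrt{-1}\,\sqrt{1-\rho^2}\,W\big)^l,\qquad\rho=x\cdot x'/p,$$

where $W$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. Among polynomially many independent points, all pairs have $|\rho|\le p^{-1/3}$ with probability tending to one. The squared modulus of the base is at most $\min(1,\rho^2+W^2)$. Hence the off-diagonal entries are at most $C_{l'}p^{-l'/3}$ in modulus for all $l\ge l'$. Row sums now settle all $l\ge3D+6$ at once.

For each remaining $l\ge1$, fix $\delta>0$ and take $J$ from Fact 3. Draw $M$ independent points, where $M\in[2N_l,3N_l]$ is a multiple of $J$. By (3.8), their matrix $\mathbf Q_l-I$ has norm at most $C$, and its entries are $O(p^{-1/3})$. If its norm exceeds $\delta$, normalize it and apply Fact 3. In either case, the matrix of $M/J$ independent points is within $C\delta$ of $I$. The same bound follows for $n\le2N_l/J$ points, which proves (a). ∎

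### 3.3. Characterizing the Sample Size

We claim that there is an $\varepsilon>0$ with the following property. If $\min(p,n)\ge1/\varepsilon$, $n\le\varepsilon p^{D+1}$, and the sample lies in $\Omega_{p,n}$, then every solution, for every kernel (3.6) and every $\lambda>0$, has error rate at least $\varepsilon$.

Suppose not. Then there is a sequence of samples in $\Omega_{p,n}$, kernels, parameters and solutions, with $p,n\to\infty$ and $n=o(p^{D+1})$, whose error rates tend to zero. Along a subsequence, Lemma 5 applies with some $m\le D$. The samples are now fixed, and expectations refer to a new observation. We shall construct a random polynomial forbidden by Lemma 4.

*Step 1: the high degree part.* In (2.2), write $g=f+w$, where $f$ contains the intercept and the terms of (3.6) with $l\le m$. Then $\sum_jf^j=1$. Put

$$s=\frac1{n\lambda}\sum_{l>m}a_l,\qquad\sigma=1+s,\qquad v_i=g(x_i)-s\beta_i.$$

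By Lemma 5(a), $\lambda\|h\|_K^2\ge(1-o(1))s\|\beta\|_n^2$. Hence (2.3) eventually gives

$$s\|\beta\|_n\le2,\qquad\sigma E_n\ell(g,y)\le\sigma\|\beta\|_n\le3\sqrt k. \tag{3.9}$$

Let $\beta^j\in\mathbb R^n$ collect the $j$th coordinates. Lemma 5(a) and the orthogonality of harmonics yield

$$\|v-f\|_n=\|w-s\beta\|_n\to0,\qquad\|w\|_2^2=\sum_j\sum_{l>m}\frac{a_l^2\,(\beta^j)^t\mathbf Q_l\beta^j}{(n\lambda)^2N_l}\le\frac{8n}{N_{m+1}}\to0. \tag{3.10}$$

Since $\ell(v_i,y_i)\le\ell(g(x_i),y_i)+\sqrt k\,s|\beta_i|$, we also have

$$E_n\ell(v,y)\le3\sqrt k,\qquad E_n\omega(\ell(v,y))\le2\sigma E_n\ell(g,y)+4ks^2\|\beta\|_n^2\le22k. \tag{3.11}$$

Finally, (2.2) and the positive semidefiniteness of $\sum_{l\le m}a_l\mathbf Q_l$ give $E_n\beta^\nu f^\nu\ge0$. By (3.9) and (3.10), $\sigma E_n\beta^\nu v^\nu\ge-o(1)$. Thus (2.4) implies

$$E_n[\omega(v^\nu);y\ne\nu]\le kE_n[\min(\sigma,2+|v|)\,v^\nu_+;\,y=\nu]+o(1). \tag{3.12}$$

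*Step 2: a limiting polynomial.* Expand $f$ as in (3.7), and set

$$P_Z(t)=\sum_{d,\mu}P_{d\mu}(t)\Phi_{d\mu}(Z),\qquad S=1+\|f\|_2.$$

The vector $T$ converges to $G$ with all moments. By the orthogonality of the $\Phi_{d\mu}$ and the equivalence of norms on polynomials of bounded degree,

$$E\|P_Z\|^2=O(S^2),\qquad E|f(X)-P_Z(T)|^2=o(S^2).$$

By Fact 1, $P_Z/S$ and $f(X)/S$ have bounded fourth moments. Pass to a subsequence on which $P_Z/S$ converges in law to some $P$, $1/S\to c$, and $\sigma$ converges in $[1,\infty]$. Then $(f(X)/S,Y)$ converges in law, and with second moments, to $(P(G),y(G))$, where $P$ is independent of $G$. Moreover,

$$\sum_jP^j=c,\qquad E|P(G)|^2=(1-c)^2. \tag{3.13}$$

By (3.10), $(g(X)/S,Y)$ has the same limit. The condition that the true class has a largest score is closed, so it holds almost surely in the limit. By continuity, with probability one $P^j$ is a largest coordinate throughout the closure of region $j$, for every $j$.

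*Step 3: transfer to the sample.* The space containing $f$ may have dimension comparable to $n$, so a uniform law of large numbers is not yet available. Accuracy removes this difficulty. Let $t$ be a common boundary point of regions $j$ and $j'$. By Step 2, $P^j(t)=P^{j'}(t)$ almost surely. For $m\ge1$ the coefficients $P_{m\mu}$ are constants, so

$$\|f^j_{\rm top}-f^{j'}_{\rm top}\|_2^2\le E\big(P_Z^j(t)-P_Z^{j'}(t)\big)^2=o(S^2).$$

Common boundaries connect all the regions, and $\sum_jf^j_{\rm top}=0$. Hence $\|f_{\rm top}\|_2=o(S)$, and Lemma 5(b) gives $\|f_{\rm top}\|_n=o(S)$.

Apply Lemma 5(c) to $(f-f_{\rm top})/S$ and use (3.10). The empirical law of $(v_i/S,y_i)$ then converges weakly, and with second moments, to the law of $(P(G),y(G))$.

*Step 4: the contradiction.* If $c=0$, then (3.11) and the homogeneity of $\ell$ give $R(P)=0$ almost surely. By Lemma 3(a), $P=0$, which contradicts (3.13). So $c>0$. Replace $P$ by $P/c$. Then $\sum_jP^j=1$, and the empirical law of $(v_i,y_i)$ converges with second moments to that of $(P(G),y(G))$.

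The integrands in (3.11) and (3.12) converge locally uniformly as $\sigma$ converges, and they have uniformly quadratic growth. Both inequalities therefore pass to the limit, and (3.11) gives (3.4). On $A$, the coordinate $P^\nu$ is the largest of $k$ numbers with sum one. This gives (3.3), as well as $2+|P|\le4kP^\nu$. Consequently,

$$\min(\sigma,2+|P|)\,P^\nu\le4k\,\omega(P^\nu)\qquad\text{on }A,$$

and (3.12) gives (3.5). This contradicts Lemma 4 and establishes the claim. The lower bounds in the next two theorems follow.

**Theorem 1.** *Fix $k\ge3$. Let $X$ be uniform on the sphere of radius $\sqrt p$, and let the classes be $k$ fixed intervals of its first coordinate. Let $p,n\to\infty$.*

*(a) There are cut points and an $\varepsilon>0$ such that, if $n\le\varepsilon p^{2k-3}$, the following holds with probability tending to one. Every MSVM solution, for every continuous rotation invariant kernel and every $\lambda>0$, has error rate at least $\varepsilon$.*

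*(b) For any cut points, if $n/p^{2k-3}\to\infty$ and $K(x,x')=(1+x\cdot x'/p)^{2k-3}$, then the solutions at all sufficiently small $\lambda$, depending on the sample, have error rates tending to zero in probability.*

**Proof.** Only (b) remains. Take $F$ from (3.1) with $q=k-1$. Almost surely no observation lies at a cut point, so the scores $1/k+MF^j$ have zero training loss for large $M$. They are admissible in (2.1). For all small $\lambda$, every solution therefore has total training loss below $1/2$. At each observation the true score then exceeds $1/2$, and all other scores are below $1/2$.

The sets $\{(x,y):g^y(x)>g^j(x)\text{ for all }j\ne y\}$, with $g$ of degree at most $2k-3$, have VC dimension $O(p^{2k-3})$. The VC bound (Vapnik (1998)) completes the proof. ∎

**Theorem 2.** *Let $X$ be uniform on the sphere of radius $\sqrt p$. For every $a>0$, there are a linear rule with four classes, depending on two coordinates, and an $\varepsilon>0$ with the following property. If $p,n\to\infty$ with $n\le p^a$, then with probability tending to one every MSVM solution, for every continuous rotation invariant kernel and every $\lambda>0$, has error rate at least $\varepsilon$.*

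**Proof.** Apply the claim to the sector model with $D\ge a$. ∎

**Remark 2.** In both models, the linear hard margin one-versus-one, Weston–Watkins and Crammer–Singer machines make no training errors. By the VC bound, their error rates tend to zero when $n/p\to\infty$. For ordered classes, a quadratic separates each class from the rest, so one-versus-rest with a quadratic kernel succeeds when $n/p^2\to\infty$. The exponent $2k-3$ is the degree of (3.1), which the sum constraint forces.

**Remark 3.** The exceptional event does not depend on the kernel or on $\lambda$. The lower bounds therefore cover cross-validation, early stopping, bandwidth selection, and learned nonnegative combinations of invariant kernels.

## 4. General Kernels

We now drop rotation invariance. Consider the three classes $N(-u,I_p)$, $N(0,I_p)$ and $N(u,I_p)$, with $p\ge2$ and $|u|=1$. Their prior probabilities are proportional to $(1,e^{\theta-1/2},1)$, where $0<\theta\le1/5$, so each exceeds $1/5$. Relative to the standard normal law $\gamma$, the joint densities are

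$$a(e^{-t},e^\theta,e^t),\qquad t=u\cdot x,\qquad a=(2e^{1/2}+e^\theta)^{-1}\in(1/5,1/4).$$

The Bayes rule selects the middle class when $|t|<\theta$.

Call a continuous kernel *normalized* if $EK(X,X)\le1$ whenever $X\sim N(\mu,I_p)$ with $|\mu|\le1$. Every bounded continuous kernel, and every polynomial kernel, can be rescaled to be normalized. Put

$$c_u(x)=\cos\frac{u\cdot x}{\sqrt{2\theta}},\qquad\Delta=\Big(1+\frac1{(p-1)\theta}\Big)^{-(p-1)/2}.$$

The next lemma averages over directions, as in the lower bound of Barron (1993) for linear approximation.

**Lemma 6.** *For every normalized kernel there is a unit vector $u$ such that, for every scalar function $v=b+h$,*

$$\Big|\int vc_u\,d\gamma\Big|\le\sqrt\Delta\,(|b|+\|h\|_K).$$

**Proof.** We have

$$\int c_uc_{u'}\,d\gamma=\tfrac12\big(e^{-(1-u\cdot u')/(2\theta)}+e^{-(1+u\cdot u')/(2\theta)}\big)>0.$$

Its average over uniform $u'$ is $Ee^{-B/\theta}$, where $B$ has the beta law with both parameters $(p-1)/2$. Let $S$ be an independent gamma variable with shape $p-1$. Then $BS$ is gamma with shape $(p-1)/2$, and Jensen's inequality gives

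$$Ee^{-B/\theta}\le Ee^{-BS/((p-1)\theta)}=\Delta.$$

By Schur's test, $E_u(\int fc_u\,d\gamma)^2\le\Delta\int f^2d\gamma$ for every $f\in L_2(\gamma)$. Sum this over an orthonormal basis of the kernel space. The squared norm of the functional $h\mapsto\int hc_u\,d\gamma$ then has average at most $\Delta\int K(x,x)\,d\gamma\le\Delta$. Choose $u$ at which it is at most $\Delta$. Finally, $\int c_u\,d\gamma=e^{-1/(4\theta)}\le\sqrt\Delta$. ∎

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $p\ge2$, $0<\theta\le1/5$ and normalized kernel, there is a unit vector $u$ such that, whenever*

$$C\theta^{-2}\le n\le\theta^{-2}\Big(1+\frac1{(p-1)\theta}\Big)^{(p-1)/2},$$

*with probability at least $0.9$ every MSVM solution with $\lambda\ge C/(n\theta^2)$ exceeds the Bayes error rate by at least $\theta^2/60$. Here ties may be broken by any rule that does not use the new label.*

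**Proof.** Take $u$ from Lemma 6. In this proof $v=b+h$ denotes the score of the middle class. Define

$$\Gamma(v,y)=\begin{cases}2v_+-v_-,&y=2,\\-v_+,&y\ne2.\end{cases}$$

At an observation of class 2, the middle coordinate of $\beta$ is $\bar\alpha\le2/3$. If $v<0$ there, another score is positive, so $\bar\alpha\ge1/3$. At any other observation, that coordinate is at most $-1/3$ when $v>0$, and is nonnegative when $v<0$. Hence (2.2) gives

$$3\lambda\|h\|_K^2\le E_n\Gamma(v,y). \tag{4.1}$$

For a fixed function $v$,

$$E\Gamma(v(X),Y)=a\int\{2(e^\theta-\cosh t)v_+-e^\theta v_-\}\,d\gamma.$$

Now $2(e^\theta-\cosh t)\le3\theta-t^2\le4\theta c_u-\theta$, and $e^\theta\ge1\ge4\theta c_u+\theta$. Writing $\|v\|_1=\int|v|\,d\gamma$, we obtain

$$E\Gamma(v(X),Y)\le4a\theta\int vc_u\,d\gamma-a\theta\|v\|_1. \tag{4.2}$$

The function $\Gamma$ is positively homogeneous and 2-Lipschitz in $v$. By symmetrization and contraction, the supremum of $(E_n-E)\Gamma$ over $b^2+\|h\|_K^2\le1$ has expectation at most $4\sqrt{2/n}$. With probability at least $0.9$, it is at most $60/\sqrt n$.

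On this event, combine (4.1), (4.2) and Lemma 6. Since $\theta\sqrt\Delta\le n^{-1/2}$ and $|b|\le\|v\|_1+\|h\|_K$,

$$3\lambda\|h\|_K^2+\frac\theta5\|v\|_1\le\frac{61}{\sqrt n}\big(\|v\|_1+2\|h\|_K\big).$$

For large $C$ we have $61/\sqrt n\le\theta/10$. Maximizing over $\|h\|_K$ then gives

$$\|v\|_1\le\frac{10\cdot122^2}{12\,n\lambda\theta}\le\frac\theta{20}.$$

The middle class can be predicted only where $v\ge1/3$, a set of $\gamma$-measure at most $3\theta/20$. The slab $|t|\le\theta/2$ has measure at least $\theta/3$. On that slab, the joint density of the middle class exceeds the other two by at least $a\theta/2$. The excess error is therefore at least $(\theta/3-3\theta/20)a\theta/2\ge\theta^2/60$. ∎

**Remark 4.** The upper limit on $n$ is at least $\theta^{-2}2^{\min(p-1,1/\theta)/2}$. In contrast, plugging the sample means and class frequencies into the normal model estimates the joint law to within $O(\sqrt{p/n})$ in total variation. That rule reaches the same accuracy with $O(p/\theta^4)$ observations.

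## 5. An Example with Many Classes

The preceding lower bounds come from a narrow region. We now show that the failure can be almost total, although the class probabilities differ by less than a factor of two.

Fix an integer $L\ge24$, and let $k=qL$ with $q\to\infty$. Arrange the classes in $q$ groups of size $L$. For $0\le a<q$ and $1\le l\le L$, class $(a,l)$ has probability proportional to $L+l$ and angle $\varphi=a/q+lk^{-16}$. Its covariate is

$$X=2^{-1/2}(\cos\varphi,\sin\varphi,e),$$

where $e$ is a uniformly chosen coordinate vector of $\mathbb R^{p-2}$, and $p\ge8^{q/L}$. The classes are linearly separable with a margin polynomial in $1/k$. The design is an exact version of the high dimensional geometry of Hall, Marron and Neeman (2005).

A *power series kernel* is $K(x,x')=\kappa(x\cdot x')$, where $\kappa(t)=\sum_ma_mt^m$, $a_m\ge0$ and $\kappa(1)<\infty$. Since $|X|=1$, Gaussian kernels of all bandwidths are included.

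Let $k^3\le n\le2^{q/L}$. With probability tending to one, the training vectors $e$ are distinct, and all class frequencies are within $o(1/k)$ of their probabilities. We work on this event. A new point has a previously unseen $e$ with probability $1-o(1)$, and its score is then

$$V(\varphi)=b+\frac1{n\lambda}\sum_i\beta_i\,\kappa\big(\tfrac12\cos(\varphi-\varphi_{y_i})\big).$$

The kernel matrix is $\mathbf B+\tau I$, where $\tau=\kappa(1)-\kappa(1/2)$, and $\mathbf B=[\kappa(\frac12\cos(\varphi_{y_i}-\varphi_{y_{i'}}))]$ is positive semidefinite. Put $s=\tau/(n\lambda)$ and $\sigma=1+s$. Then $v_i=g(x_i)-s\beta_i=V(\varphi_{y_i})$, and (2.3) gives

$$s\|\beta\|_n\le1,\qquad\sigma\lambda\|h\|_K^2\le\sigma\|\beta\|_n\le2\sqrt k,\qquad E_n\ell(v,y)\le2\sqrt k. \tag{5.1}$$

Set $\xi=k^{-10}$. Call a group *flat* if the values of $V$ at its angles are within $\xi$ of one another.

**Lemma 7.** *The fraction of groups that are not flat is at most $20/L+o(1)$, uniformly over kernels and solutions.*

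**Proof.** Truncate $\kappa$ at degree $D=\lceil2q/L\rceil$. Since $\sum_{m>D}a_m2^{-m}\le2^{-D}\tau$, this produces a trigonometric polynomial vector $P$ of degree at most $D$, with $\sum_jP^j=1$ and

$$|V-P|\le ns\|\beta\|_n2^{-D}\le2^{-q/L}.$$

Each class has frequency at least $1/(2k)$. Thus (5.1) gives $\ell(P(\varphi_j),j)\le5k^{3/2}$ for every class $j$.

Call $j$ large if the $\ell_1$ norm $|P(\varphi_j)|_1$ is at least $k^2$. For such $j$, the loss bound gives $P^j(\varphi_j)\ge|P(\varphi_j)|_1/3$ once $k$ is large. Consider the matrix $[P^{j'}(\varphi_j)/|P(\varphi_j)|_1]$, indexed by the large classes. Its rank is at most $2D+1$, and its eigenvalues have modulus at most one. Its trace therefore shows that there are at most $6D+3$ large classes.

The trigonometric polynomial $|P(\varphi)|^2-k^4$ is negative at the angles of all other classes, and so has at most $4D$ zeros in a period. Hence, for all but $10D+3$ groups, $|P|\le k^2$ throughout $[a/q,(a+1)/q]$.

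On such an interval, substitute $z=\tan((\varphi-a/q)/2)$. Then $(1+z^2)^DP$ is an algebraic polynomial of degree at most $2D$. Markov's inequality for polynomials gives $|P'|=O(qD^2k^2)=O(k^5)$. The angles in a group differ by at most $Lk^{-16}$, so the group is flat for large $k$. ∎

**Lemma 8.** *For large $k$, a flat group contains at most one class $j$ for which $V^j(\varphi_j)$ is a largest coordinate of $V(\varphi_j)$.*

**Proof.** Suppose $j$ and $j'$ are two such classes, and let $I$ index their observations. Put $u=V^j(\varphi_j)\ge1/k$. On $I$, both $v_i^j$ and $v_i^{j'}$ are within $2\xi$ of $u$. Set

$$\delta_i=\beta_i^j-\beta_i^{j'}=\alpha_i^{j'}-\alpha_i^j,\qquad d_i=v_i^j-v_i^{j'}.$$

We bound $|\sigma E_n[\delta;I]|$ from above and from below.

Off $I$, the multipliers are ordered as the scores are, so $\delta(d+s\delta)\le0$. Thus $-\delta d\ge s\delta^2$. If also $\delta\ne0$, then zero lies between $g^j$ and $g^{j'}$. In that case $|g^j|\le|d+s\delta|\le|d|$, and hence $|v^j|\le|d|+s|\beta|$.

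Define the positive semidefinite form $\langle z,z'\rangle=\sigma z^t\mathbf Bz'/(n^2\lambda)$. By (2.2), $\langle\delta,\delta\rangle=\sigma E_n\delta d$ and $\langle\delta,\beta^j\rangle=\sigma E_n\delta v^j$. By (5.1), $\langle\beta^j,\beta^j\rangle\le2\sqrt k$ and

$$\langle\delta,\delta\rangle+\sigma E_n[|\delta d|;I^c]=\sigma E_n[\delta d;I]=O(\sqrt k\,\xi).$$

The Cauchy–Schwarz inequality gives $\sigma E_n\delta v^j=O(\sqrt{k\xi})$. It also gives

$$\sigma E_n[|\delta v^j|;I^c]\le\sigma E_n[|\delta d|;I^c]+\big(\sigma E_n[s\delta^2;I^c]\big)^{1/2}\big(\sigma s\|\beta\|_n^2\big)^{1/2}=O(\sqrt{k\xi}).$$

Subtract, replace $v^j$ by $u$ on $I$, and divide by $u$. The result is

$$|\sigma E_n[\delta;I]|=O(k\sqrt{k\xi})=O(k^{-7/2}). \tag{5.2}$$

On the other hand, $\delta=\alpha^{j'}$ on class $j$, and $\delta=-\alpha^j$ on class $j'$. If one of these multipliers $\alpha$ is less than one, the corresponding score is nonpositive, so $s\alpha\ge u-2\xi\ge1/(2k)$. Hence $\sigma|\delta_i|\ge1/(2k)$ throughout $I$.

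These values also agree to within $O(k\xi)$. If $s<1/(2k)$, all the multipliers equal one. Otherwise $\sigma\le3ks$. Take $i$ in class $j$ and $i'$ in class $j'$, and let a tilde denote the interchange of coordinates $j$ and $j'$. The vectors $\alpha_i$ and $\tilde\alpha_{i'}$ are subgradients of $\ell(\cdot,j)$ at $g(x_i)$ and $\tilde g(x_{i'})$. Monotonicity of subgradients and the sum constraint give

$$(\beta_i-\tilde\beta_{i'})\cdot(g(x_i)-\tilde g(x_{i'}))\le0.$$

Therefore $s|\beta_i-\tilde\beta_{i'}|\le|v_i-\tilde v_{i'}|=O(\xi)$, and so $\sigma|\delta_i+\delta_{i'}|=O(k\xi)$.

The two class frequencies differ by at least $1/(2Lk)$. It follows that $|\sigma E_n[\delta;I]|\ge1/(4Lk^2)-O(k\xi)$, which contradicts (5.2). ∎

Each group has probability $1/q$, and no class carries more than a fraction $2/L$ of its group. By Lemmas 7 and 8, the probability of a correct prediction is at most $22/L+o(1)$. We have proved the following.

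**Theorem 4.** *In the model of this section, fix $L\ge24$ and let $k\to\infty$ through multiples of $L$, with $k^3\le n\le2^{k/L^2}$ and $p\ge8^{k/L^2}$. With probability tending to one, every MSVM solution, for every power series kernel and every $\lambda>0$, has error rate at least $1-23/L$.*

**Remark 5.** In this model, the linear hard margin SVM for two classes bisects their sample means. Let $n_j$ be the size of class $j$. A new point of class $j$ with an unseen $e$ has squared distance

$$\tfrac32-\cos(\varphi_j-\varphi_{j'})+\frac1{2n_{j'}}$$

from the mean of class $j'$. Hence the error rate of one-versus-one tends to zero for $k^{34}\le n\le2^{k/L^2}$. The gap between the two machines is thus exponential in the number of classes. We have not optimized the polynomial exponent.

## 6. Discussion

Computing the whole path ensures that a good value of $\lambda$ is not overlooked. The results above show that there may be no good value until the sample is very large, even when the Bayes rule is linear and the kernel space contains it. The MSVM loss asks all wrong scores to be nonpositive while the scores have a fixed sum. Meeting that requirement can be much harder than ranking the true class first. For ordered classes, Lemma 2 measures the difference exactly: it takes degree $2k-3$ instead of degree one.

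The four theorems have different scopes. Theorems 1 and 2 cover the entire path for invariant kernels, but their constant $\varepsilon$ comes from compactness and is not explicit. Theorem 3 removes invariance, but covers only $\lambda\ge C/(n\theta^2)$. Because its model is noisy, it is also the one result in which ties must be broken without the new label. Theorem 4 gives an explicit error near one, at the price of an exponentially large dimension. None of the results covers noninvariant kernels at arbitrarily small $\lambda$, or unequal misclassification costs.

Two questions remain open. One is the dependence of $\varepsilon$ on $k$ in Theorem 1. The other is whether some fixed power of $p$ suffices for all noiseless linear rules with three classes on the sphere. Theorem 1 shows that, for invariant kernels, such a power would have to be at least three.
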